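\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\pref}{\pi_{\mathrm{ref}}}
\newcommand{\Ph}{\widehat P}
\newcommand{\Vh}{\widehat V}
\newcommand{\Qh}{\widehat Q}
\newcommand{\pih}{\widehat\pi}
\newcommand{\pit}{\widetilde\pi}
\newcommand{\SubOpt}{\mathrm{SubOpt}}

\title{A Short Proof of the Sharp Sample Complexity of\\
KL-Regularized Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

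\begin{document}
\maketitle

\begin{abstract}
The plug-in estimator for KL-regularized reinforcement learning estimates the transition
kernel and solves the estimated problem. Liu (2026) showed that with $N$ samples per
state-action pair, effective horizon $H$ and temperature $\beta$, its suboptimality is
$\widetilde O(\min\{\sqrt{H^3/N},H^3/(\beta N)\})$ after a burn-in, and that this rate is
minimax. His proof applies a martingale variance identity to two value functions along two
policies, solves a coupled system for the slow rate, and then derives the fast rate from the
slow one. In this work, we replace those steps by one differential inequality. We join the
true problem to the empirical one by a line segment of rewards, and show by a maximum
principle that the soft-optimal value satisfies
$\beta\ddot V+\dot V^2=\widetilde O(H^3/N)$ along it. The first term gives the fast rate and
the second gives the slow rate. The proof needs no martingale, no covering and no case
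distinction on $\beta$. It also removes a $\log N$ from the theorem and lowers its constant
from about $190{,}000$ to $18$.
\end{abstract}

\section{Introduction}

In KL-regularized reinforcement learning (RL), a policy collects discounted reward and pays,
at every step, $\beta$ times its Kullback--Leibler divergence from a reference policy
\citep{ziebart2010,neu2017}. The penalty turns the maximum in the Bellman equation into a
log-sum-exp, so the optimal value becomes a smooth function of the model. One therefore
expects a small estimation error to cost only its square. The difficulty is to prove this
without losing powers of the effective horizon $H$.

Without regularization, an $\epsilon$-optimal policy for a Markov decision process (MDP) with
$K$ state-action pairs takes $\widetilde\Theta(KH^3/\epsilon^2)$ samples from a generative model
\citep{azar2013,agarwal2020,li2024,zurek2026}. \citet{liu2026} found the regularized
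counterpart, $\widetilde\Theta(KH^3/(\epsilon\max\{\epsilon,\beta\}))$ for
$\epsilon\lesssim\min\{H,H^2/\beta\}$. His main theorem is the upper bound for the plug-in
estimator, and his is the only proof of it that we know. It writes the suboptimality as a
discounted sum of KL divergences and compares each of them with a variance. However, that
comparison needs the $Q$-error to be at most of order $\beta$, so the slow rate has to be proved
first. The variances are then summed along trajectories, which calls for second-moment
bounds on several random sums of KL terms.

In this work, we give a shorter proof of a slightly stronger theorem (Theorem~\ref{thm:upper}
and Table~\ref{tab:proofs}). The empirical problem has the same solution as the true MDP with
a perturbed reward $r+\xi$. Let $V_t$ be the soft-optimal value of the true MDP with reward
$r+t\xi$, and let dots denote derivatives in $t$. We prove that, with probability at least
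$1-\delta$,
\begin{equation}\label{eq:headline}
\beta\ddot V_t+\dot V_t^2\le\frac{35H^3\log(2K/\delta)}{N}
\qquad\text{at every state and every }t\in[0,1],
\end{equation}
and likewise for the $Q$-function. Both terms on the left are nonnegative, and all three
bounds of the theorem follow by integration in $t$. The only probabilistic input is
Bernstein's inequality. We apply it to the empirical value function by the bracketing idea of
\citet{zurek2026}, and we prove in full the version that we need.

We also prove the matching lower bounds (Theorem~\ref{thm:lower}), so that the whole minimax
statement can be checked here. That part follows Liu's construction, with one estimate in
place of his two.

\begin{table}[t]
\caption{Two proofs of the upper bound. The lemma counts leave out the standard facts that
both proofs use: the Gibbs variational principle, Bellman contraction and Bernstein's
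inequality.}
\label{tab:proofs}
\centering\small
\begin{tabular}{lll}
\toprule
 & \citet{liu2026} & This paper\\
\midrule
Lemmas & 13 & 4\\
Decoupling & grid of $N+1$ points & two points\\
Summing variances & martingale identity, in four instances & one maximum principle\\
Random sums of KL terms & potential inequality & not needed\\
Discounts $\gamma^t$ and $\gamma^{2t}$ & resolvent comparison & not needed\\
Slow and fast rates & in turn, with a case split on $\beta$ & together\\
\midrule
Logarithm & $\iota=\log(4K(N+1)/\delta)$ & $\ell=\log(2K/\delta)$\\
Burn-in & $N\ge12528H\iota$ & $N\ge40H\ell$\\
Constant $C$ & about $1.9\cdot10^5$ & $18$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:setting}

Let $\cS$ be a finite set of states, each with a finite action set $\cA_s$, and let $\cZ$ be the
set of the $K$ state-action pairs. The reward $r:\cZ\to[0,1]$ is known and the transition
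kernel $P$ is not. We fix a discount $\gamma\in(0,1)$, a temperature $\beta>0$ and a reference
policy $\pref$ with full support, and put $H=1/(1-\gamma)$.

Kernels and policies act on functions by averaging:
$Pv(z)=\sum_{s'}P(s'\mid z)v(s')$ for $v\in\R^{\cS}$, and
$\pi q(s)=\sum_a\pi(a\mid s)q(s,a)$ for $q\in\R^{\cZ}$. With
$\KL_\pi(s)=\KL(\pi(\cdot\mid s)\,\|\,\pref(\cdot\mid s))$, the regularized value $V^\pi$ is the
expected discounted sum of $r-\beta\KL_\pi$ under $\pi$. Equivalently, it is the unique
solution of
\begin{equation}\label{eq:eval}
V^\pi=\pi(r+\gamma PV^\pi)-\beta\KL_\pi .
\end{equation}
The soft maximum of $q$ and the associated policy are
\[
Lq(s)=\beta\log\sum_a\pref(a\mid s)e^{q(s,a)/\beta},\qquad
\pi_q(a\mid s)=\pref(a\mid s)e^{(q(s,a)-Lq(s))/\beta}.
\]
The soft-optimal $Q$-function solves $Q^*=r+\gamma PLQ^*$, and $V^*=LQ^*$ is the largest
regularized value. We measure a policy by $\SubOpt(\pi)=\max_s(V^*(s)-V^\pi(s))$.

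A generative model answers a query $z$ with a fresh draw from $P(\cdot\mid z)$. Let $\Ph$ be the
empirical kernel of $N$ such draws at every pair. The \emph{plug-in estimator} solves
$\Qh=r+\gamma\Ph L\Qh$ and outputs $\pih=\pi_{\Qh}$. We write $\Vh=L\Qh$.

\section{Main results}\label{sec:results}

\begin{theorem}[upper bound]\label{thm:upper}
Let $\delta\in(0,1)$, $\ell=\log(2K/\delta)$ and $N\ge40H\ell$. With probability at least $1-\delta$,
\[
\|\Qh-Q^*\|_\infty\le6\sqrt{\frac{H^3\ell}{N}}
\qquad\text{and}\qquad
\SubOpt(\pih)\le\min\Big\{12\sqrt{\frac{H^3\ell}{N}},\ \frac{18H^3\ell}{\beta N}\Big\}.
\]
\end{theorem}

Theorem~1 of \citet{liu2026} is this statement for $\gamma\ge1/2$, with absolute constants $c_0$
(in the burn-in) and $C$ (in the bounds), and with $\iota=\log(4K(N+1)/\delta)$ in place of $\ell$.
Since $\ell\le\iota$, it follows with $c_0=40$ and $C=18$. Using the first term of the minimum
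when $\beta\le\epsilon$, and the second otherwise, gives the sample complexity.

\begin{corollary}[sample complexity]
If $\epsilon>0$ and $N\ge144H^3\ell/(\epsilon\max\{\epsilon,\beta\})+40H\ell$, then
$\SubOpt(\pih)\le\epsilon$ with probability at least $1-\delta$.
\end{corollary}

\begin{theorem}[lower bounds; \citealp{liu2026}, for $\gamma\ge4/7$]\label{thm:lower}
For some absolute constant $c>0$, the following hold for all $\gamma\ge1/2$ and $\beta>0$.

(a) For each $N\ge H/16$ there is a pair of MDPs with $K=5$ and a state $x$ with this property.
Any policy $\pit$ computed from $N$ samples per pair satisfies
$\E[V^*(x)-V^{\pit}(x)]\ge c\min\{\sqrt{H^3/N},H^3/(\beta N)\}$ in at least one of the two.

(b) Let $K\ge5$, $\epsilon>0$ and $\epsilon\max\{\epsilon,\beta\}\le cH^2$. There are a family of MDPs
with at most $K$ pairs and an initial distribution $\rho$ with this property. If an algorithm
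makes $T$ queries, adaptively or not, and its output satisfies
$\E[V^*(\rho)-V^{\pit}(\rho)]\le\epsilon$ throughout the family, then
$T\ge cKH^3/(\epsilon\max\{\epsilon,\beta\})$.
\end{theorem}

\section{Proof ideas}\label{sec:ideas}

This section outlines the upper bound. Appendices~\ref{app:prelim} and~\ref{app:upper} contain
its complete proof and can be read without the outline.

\paragraph{A segment of rewards.}
Put $\xi=\gamma(\Ph-P)\Vh$, so that $\Qh=r+\xi+\gamma PL\Qh$. The soft-optimal objects
$Q_t,V_t,\pi_t$ for the reward $r+t\xi$ and the true kernel thus run from $Q^*,V^*,\pi^*$ at
$t=0$ to $\Qh,\Vh,\pih$ at $t=1$. The value of a fixed policy is affine in $t$, and that of
$\pih$ is the tangent to the convex curve $V_t$ at $t=1$. The suboptimality is the gap between
the curve and this tangent at $t=0$:
\[
V^*-V^{\pih}=\int_0^1(\dot V_1-\dot V_t)\,dt=\int_0^1t\,\ddot V_t\,dt .
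\]

\paragraph{Why slope and curvature go together.}
Differentiating $e^{V_t/\beta}=\pref e^{Q_t/\beta}$ twice gives
\[
\beta\ddot V_t+\dot V_t^2=\pi_tW,\qquad\text{where }W=\beta\ddot Q_t+\dot Q_t^2 .
\]
So this combination passes through the soft maximum as a plain average, however large $\xi$
is compared with $\beta$. Convexity of the square carries it through the transition and yields
the Bellman inequality $W\le H\xi^2+\gamma P\pi_tW$.

\paragraph{The noise telescopes.}
The crude bound $\xi^2\lesssim H^2\ell/N$ would now give $W\lesssim H^4\ell/N$. Bernstein's
inequality gives instead
\[
\xi^2\lesssim\frac\ell N\big(3H+\gamma P\Vh^2-\Qh^2\big).
\]
The last two terms telescope along $\pih$, because $0\le\Vh\le\pih\Qh$: the KL penalty has the
helpful sign and can be dropped. Along $\pi_t$ they telescope up to $2H$ times the loss of
$\pi_t$ for the reward $r+\xi$. That loss is again a gap between the curve and a tangent, so it
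is at most twice the largest slope. Since $W$ dominates the squared slope, the estimate
closes and gives \eqref{eq:headline}.

\section{Related work}\label{sec:related}

\paragraph{Generative-model RL.}
Freezing one value of the empirical MDP, so as to obtain a one-parameter family that is
independent of one row of $\Ph$, is the absorbing-MDP method of \citet{agarwal2020}. They and
\citet{liu2026} take a union bound over a grid of parameters. \citet{zurek2026} showed, for
unregularized MDPs, that monotonicity of a scalar Bellman residual reduces the grid to two
points. Lemma~\ref{lem:noise} is a version of their idea for the soft operator, and the removal
of $\log N$ is due to it. They also simplify the unregularized error decomposition, which they
base on two Bernstein-type inequalities, one of them with empirical variances. Their result
is an $N^{-1/2}$ rate and does not involve curvature. Summing variances through a Bellman
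equation goes back to \citet{sobel1982} and \citet{azar2013}, and \citet{wang2026} uses a
one-sided form that needs only an upper bound on the drift.

\paragraph{Regularized MDPs and bandits.}
Both theorems are due to \citet{liu2026}, apart from the constants, the logarithm and the
range of $\gamma$. He too treats $\xi$ as a reward in the true MDP. The hard instance and the
$\log\cosh$ loss in Appendix~\ref{app:lower} are his, built on the self-loops of
\citet{azar2013}. For KL-regularized bandits, \citet{zhao2024,zhao2025} obtain fast rates by
interpolating between the true and the estimated reward, and our segment is the MDP form of
that device.

\paragraph{Curvature of soft values.}
Derivatives of the soft value in the reward are standard in inverse RL; see
\citet{ziebart2010}, and \citet[Appendix~B.2]{villin2026} for Hessian formulas and bounds. In
adversarial episodic MDPs, \citet{litsuchiya2026} save a factor $H$ by bounding the gap between
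an ordinary and a soft value by the second moment of a cumulative loss. Our Bellman inequality
for $W$ is an infinitesimal relative of their bound. What we add is Lemma~\ref{lem:main}, which
joins this inequality to the variance bound in one potential function, valid on the whole
segment and at every temperature.

\section{Discussion}\label{sec:discussion}

The proof separates the roles of sampling and regularization. Lemmas~\ref{lem:noise}
and~\ref{lem:drift} use only that $L$ is nonexpansive and preserves the range $[0,H]$. Everything
after them is deterministic, and the factor $1/\beta$ of the fast rate comes from a single
identity, the last one in \eqref{eq:derivs}.

\subsection{Limitations}
We reprove the minimax rates of \citet{liu2026}, and do not treat his asymptotic constants or
optimal allocations. The range $H^2/\beta\lesssim\epsilon\lesssim H^3/\beta$ that he leaves open for
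$\beta\gtrsim H$ is not settled here. Our constant in the lower bound is smaller than his.

\subsection{Conclusion}
The $Q$-error, the slow rate and the fast rate of the plug-in estimator all follow from one
bound on $\beta\ddot Q_t+\dot Q_t^2$. That bound takes one Bernstein estimate, two derivatives of
the soft Bellman equation and a maximum principle.

\appendix

\section{Preliminaries}\label{app:prelim}

\paragraph{Notation.}
Products, squares and inequalities of vectors are taken entrywise, a scalar stands for a
constant vector, and $\|\cdot\|$ is the sup norm. We write $Pv^2$ for $P(v^2)$ and $\pi q^2$ for
$\pi(q^2)$, and set $\Var_Pv=Pv^2-(Pv)^2\ge0$.

\paragraph{Standard facts.}
\begin{itemize}
\item[(F1)] \emph{Gibbs principle.} $Lq\ge\pi q-\beta\KL_\pi$, with equality for $\pi=\pi_q$. Indeed,
by the definition of $\pi_q$, the difference is $\beta\KL(\pi\|\pi_q)$.
\item[(F2)] \emph{Contraction.} $L$ is monotone, $L0=0$, and $L(q+c)=Lq+c$ for scalars $c$. So $L$
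is nonexpansive, and $q\mapsto r+\gamma PLq$ is a $\gamma$-contraction for every reward and kernel.
For rewards in $[0,1]$ it maps $[0,H]^{\cZ}$ to itself, so $0\le\Qh\le H$ and $0\le\Vh\le H$.
\item[(F3)] \emph{Maximum principle.} If $q\le c+\gamma P\pi q$ for a scalar $c$, then $q\le Hc$,
since $\max q\le c+\gamma\max q$.
\item[(F4)] \emph{Convexity.} $(x+\gamma y)^2\le Hx^2+\gamma y^2$ for real $x,y$, since
$x+\gamma y=(1-\gamma)Hx+\gamma y$.
\item[(F5)] \emph{Bernstein's inequality} \citep[Theorem~2.10]{boucheron2013}. Let $\bar Y$ be the
average of $N$ i.i.d.\ variables in $[0,H]$ with variance $\sigma^2$, and let $\ell>0$. Each of the
two events $\pm(\bar Y-\E\bar Y)\ge\sqrt{2\sigma^2\ell/N}+H\ell/(3N)$ has probability at most
$e^{-\ell}$.
\end{itemize}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Put $\tau=\ell/N$, so that $H\tau\le1/40$, and put $\xi=\gamma(\Ph-P)\Vh$. The empirical Bellman
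equation then reads
\begin{equation}\label{eq:emp}
\Qh=r+\xi+\gamma P\Vh .
\end{equation}

\subsection{Decoupling}

Although $\Vh$ depends on the data, it obeys the same Bernstein bound as a fixed vector. The
argument uses the ideas of \citet{agarwal2020} and \citet{zurek2026}.

\begin{lemma}[noise bound]\label{lem:noise}
With probability at least $1-\delta$, at every pair,
$|\xi|\le\gamma\big((2\tau\Var_P\Vh)^{1/2}+H\tau/3\big)$.
\end{lemma}

\begin{proof}
Fix a pair $z$ and condition on the samples at all other pairs. For $u\in[0,H]$, let $q_u$ solve
\[
q_u(z)=u,\qquad q_u(z')=r(z')+\gamma\Ph Lq_u(z')\quad(z'\ne z),
\]
and let $v_u=Lq_u$. As in (F2), the solution exists, is unique and has entries in $[0,H]$. It
does not involve the samples at $z$. From
$\|q_u-q_{u'}\|\le\max\{|u-u'|,\gamma\|q_u-q_{u'}\|\}$ we get $\|v_u-v_{u'}\|\le|u-u'|$. Define
\begin{gather*}
\phi(u)=u-r(z)-\gamma Pv_u(z),\qquad \widehat\phi(u)=u-r(z)-\gamma\Ph v_u(z),\\
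b(u)=\gamma\big((2\tau\Var_Pv_u(z))^{1/2}+H\tau/3\big).
\end{gather*}
The functions $\phi$ and $b$ are continuous and, under the conditioning, nonrandom. The function
$\widehat\phi$ is increasing, because $u\mapsto\gamma\Ph v_u(z)$ is $\gamma$-Lipschitz. At
$\widehat u=\Qh(z)$, uniqueness gives $q_{\widehat u}=\Qh$, so $\widehat\phi(\widehat u)=0$ and
$\phi(\widehat u)=\xi(z)$. The claim at $z$ therefore holds unless $\widehat u$ lies in one of the
nonrandom compact sets $U_+=\{\phi\ge b\}$ and $U_-=\{\phi\le-b\}$.

Suppose that $U_+$ is nonempty, and let $u_+=\min U_+$. If $\widehat u\in U_+$, then
$u_+\le\widehat u$, so $\widehat\phi(u_+)\le0$ and
\[
\gamma(\Ph-P)v_{u_+}(z)=\phi(u_+)-\widehat\phi(u_+)\ge b(u_+).
\]
The vector $v_{u_+}$ is nonrandom, so by (F5) this event has probability at most $e^{-\ell}$. In the
same way, if $\widehat u\in U_-$ and $u_-=\max U_-$, then $\widehat\phi(u_-)\ge0$ and
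$\gamma(\Ph-P)v_{u_-}(z)\le-b(u_-)$, which also has probability at most $e^{-\ell}$. Summing over the
pairs gives a failure probability of at most $2Ke^{-\ell}=\delta$.
\end{proof}

From now on we fix a data set for which Lemma~\ref{lem:noise} holds. Let $\alpha=5H\tau\le1/8$.

\begin{lemma}[telescoping form]\label{lem:drift}
$H\xi^2\le\alpha\big(3H+\gamma P\Vh^2-\Qh^2\big)$.
\end{lemma}

\begin{proof}
Squaring the noise bound gives
\[
\xi^2\le4\tau\gamma^2\Var_P\Vh+\tfrac29H^2\tau^2\le4\tau\big(\gamma\Var_P\Vh+H\big).
\]
By \eqref{eq:emp} and (F4),
\[
\Qh^2\le H(r+\xi)^2+\gamma(P\Vh)^2\le2H+2H\xi^2+\gamma P\Vh^2-\gamma\Var_P\Vh .
\]
Eliminating the variance yields $(1-8H\tau)\xi^2\le4\tau(3H+\gamma P\Vh^2-\Qh^2)$, and
$1-8H\tau\ge4/5$.
\end{proof}

\subsection{Identities}

For $t\in\R$, define $Q_t$, $V_t$ and $\pi_t$ by
\begin{equation}\label{eq:path}
Q_t=r+t\xi+\gamma PV_t,\qquad V_t=LQ_t,\qquad\pi_t=\pi_{Q_t}.
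\end{equation}
By (F2) the solution exists and is unique. It equals $(Q^*,V^*,\pi_{Q^*})$ at $t=0$ and, by
\eqref{eq:emp}, $(\Qh,\Vh,\pih)$ at $t=1$.

\begin{lemma}[derivatives]\label{lem:derivs}
$Q_t$ and $V_t$ are smooth in $t$, and
\begin{equation}\label{eq:derivs}
\begin{aligned}
\dot Q_t&=\xi+\gamma P\dot V_t, &\qquad \dot V_t&=\pi_t\dot Q_t,\\
\ddot Q_t&=\gamma P\ddot V_t, &\qquad \beta\ddot V_t+\dot V_t^2&=\pi_t\big(\beta\ddot Q_t+\dot Q_t^2\big).
\end{aligned}
\end{equation}
Moreover $\ddot Q_t\ge0$, $\ddot V_t\ge0$ and $V^{\pih}=V_1-\dot V_1$.
\end{lemma}

\begin{proof}
The smooth map $q\mapsto q-\gamma PLq$ has Jacobian $I-\gamma P\pi_q$, which is invertible because
$P\pi_q$ is stochastic. So the implicit function theorem gives smoothness. The left column of
\eqref{eq:derivs} comes from the first equation in \eqref{eq:path}. For the right column,
differentiate $e^{V_t/\beta}=\pref e^{Q_t/\beta}$ once and twice, and divide by $e^{V_t/\beta}$.

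Since $\dot V_t^2\le\pi_t\dot Q_t^2$, the last identity gives $\ddot V_t\ge\pi_t\ddot Q_t$, and hence
$\ddot Q_t\ge\gamma P\pi_t\ddot Q_t$. Applying (F3) to $-\ddot Q_t$ gives $\ddot Q_t\ge0$, and then
$\ddot V_t\ge0$.

Finally, $V_1=\pih(r+\xi+\gamma PV_1)-\beta\KL_{\pih}$ by (F1), and
$\dot V_1=\pih(\xi+\gamma P\dot V_1)$. So $V_1-\dot V_1$ solves \eqref{eq:eval} for $\pih$.
\end{proof}

\subsection{The differential inequality}

\begin{lemma}\label{lem:main}
For every $t\in[0,1]$, $\ \beta\ddot Q_t+\dot Q_t^2\le7\alpha H^2$.
\end{lemma}

\begin{proof}
Fix $t\in[0,1]$, and write $\pi=\pi_t$ and $W=\beta\ddot Q_t+\dot Q_t^2$. By \eqref{eq:derivs}, (F4) and
$(P\dot V_t)^2\le P\dot V_t^2$,
\[
W\le H\xi^2+\gamma P\big(\beta\ddot V_t+\dot V_t^2\big)=H\xi^2+\gamma P\pi W .
\]
With Lemma~\ref{lem:drift} this becomes
\begin{equation}\label{eq:one}
W+\alpha\Qh^2\le3\alpha H+\gamma P\big(\pi W+\alpha\Vh^2\big).
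\end{equation}

To replace $\Vh^2$ by $\pi\Qh^2$, let $G=\Vh-\pi\Qh+\beta\KL_\pi$. Then $G\ge\Vh-\pi\Qh$, and $G\ge0$ by
(F1). Since $x^2-y^2\le2x(x-y)$ and $0\le\Vh\le H$,
\begin{equation}\label{eq:two}
\Vh^2-\pi\Qh^2\le2\Vh\big(\Vh-\pi\Qh\big)\le2HG .
\end{equation}

To absorb $G$, let $D=Q_1-Q_t-(1-t)\dot Q_t$. The equality case of (F1) gives
$\beta\KL_\pi=\pi Q_t-V_t$, so $G=V_1-V_t-\pi(Q_1-Q_t)$. By \eqref{eq:path} and \eqref{eq:derivs},
\begin{equation}\label{eq:three}
D=\gamma P\big(V_1-V_t-(1-t)\dot V_t\big)=\gamma P(\pi D+G).
\end{equation}

Insert \eqref{eq:two} into \eqref{eq:one} and subtract $2\alpha H$ times \eqref{eq:three}. The terms in
$G$ cancel, and $\Psi=W+\alpha\Qh^2-2\alpha HD$ satisfies
\[
\Psi\le3\alpha H+\gamma P\pi\Psi .
\]
So $\Psi\le3\alpha H^2$ by (F3). Let $\Lambda=\max_{u\in[0,1]}\|\dot Q_u\|$, which is finite by continuity.
Then $D\le2\Lambda$, and since $\ddot Q_t\ge0$,
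\[
\dot Q_t^2\le W\le\alpha\big(3H^2+4H\Lambda\big).
\]
This holds at every pair and every $t\in[0,1]$, so $\Lambda^2\le\alpha(3H^2+4H\Lambda)$. If $\Lambda>H$, this
gives $\Lambda^2\le7\alpha\Lambda^2$, which contradicts $\alpha\le1/8$. Hence $\Lambda\le H$ and
$W\le7\alpha H^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $B=(7\alpha H^2)^{1/2}=(35H^3\ell/N)^{1/2}$. By Lemma~\ref{lem:main} and the last identity in
\eqref{eq:derivs}, both $\beta\ddot Q_t+\dot Q_t^2$ and $\beta\ddot V_t+\dot V_t^2$ are at most $B^2$ on
$[0,1]$. The second derivatives are nonnegative, so $\|\dot Q_t\|\le B$, $\|\dot V_t\|\le B$ and
$\ddot V_t\le B^2/\beta$. Therefore $\|\Qh-Q^*\|=\|Q_1-Q_0\|\le B$, and by Lemma~\ref{lem:derivs},
\[
V^*-V^{\pih}=V_0-V_1+\dot V_1=\int_0^1(\dot V_1-\dot V_t)\,dt=\int_0^1t\,\ddot V_t\,dt
\le\min\Big\{2B,\frac{B^2}{2\beta}\Big\}.
\]
The stated constants follow from $35<36$.
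\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The family.}
We use $m$ copies of the gadget of \citet{liu2026}, reparametrized. Let $\gamma\ge1/2$, let
$n\ge H/16$ be real, and put $\eta=\frac18\sqrt{H/n}\le\frac12$. The MDP with index
$\theta\in\{\pm1\}^m$ has decision states $x_1,\dots,x_m$, and $\rho$ is uniform on them. At $x_j$ the
reference policy is uniform on two actions $a=\pm1$, and action $a$ leads to $y_{j,a}$ with reward
$0$. The state $y_{j,a}$ has one action, with reward $1$. With probability
\[
(1-a\theta_j\eta)/H\in[1/(2H),\,3/4]
\]
it exits to a common absorbing state with one action and reward $0$, and otherwise it stays
in place. There are $4m+1$ pairs.

\begin{lemma}\label{lem:lower}
Let $c_1=1/(12\cdot72^2)$. For every algorithm that makes at most $mn$ adaptive queries and outputs
$\pit$, there is a $\theta$ with
$\E_\theta[V^*(\rho)-V^{\pit}(\rho)]\ge c_1\min\{\sqrt{H^3/n},H^3/(\beta n)\}$.
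\end{lemma}

\begin{proof}
\emph{Loss.} Under every policy, action $a$ at $x_j$ has value
$\gamma H/(1+\gamma-\gamma a\theta_j\eta)=\mu+a\theta_jg$, where $\mu$ is the mean of the two values and
\[
g=\frac{\gamma^2H\eta}{(1+\gamma)^2-\gamma^2\eta^2}\ge\frac{H\eta}{9}=\frac1{72}\sqrt{\frac{H^3}{n}} .
\]
Thus $V^*(x_j)=\mu+\beta\log\cosh(g/\beta)$, while $V^{\pit}(x_j)\le\mu$ on the event
$E_{\theta,j}=\{\pit(\theta_j\mid x_j)\le1/2\}$. Integrating $\tanh y\ge\frac23\min\{y,1\}$ shows that
$\log\cosh v\ge\frac13\min\{v^2,v\}$ for $v\ge0$. So the loss at $x_j$, which is nonnegative by (F1),
is at least $\frac13\min\{g^2/\beta,g\}$ on $E_{\theta,j}$.

\emph{Testing} (Assouad's argument). Let $\PP_\theta$ be the law of the transcript and the output, and
let $\theta^j$ be $\theta$ with coordinate $j$ flipped. The two MDPs differ only at $y_{j,\pm1}$. There, one
query with exit probabilities $p$ and $p'$ has divergence at most
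$(p-p')^2/(p'(1-p'))\le32\eta^2/H=1/(2n)$. By the chain rule, the divergence between transcripts is
the sum, over pairs, of the expected number of queries times the divergence of one query
\citep[Lemma~15.1]{lattimore2020}. Hence $\frac1m\sum_j\KL(\PP_\theta\|\PP_{\theta^j})\le\frac12$ for every
$\theta$. At least one of $E_{\theta,j}$ and $E_{\theta^j,j}$ always occurs, so Pinsker's inequality gives
\[
\PP_\theta(E_{\theta,j})+\PP_{\theta^j}(E_{\theta^j,j})\ge1-\sqrt{\KL(\PP_\theta\|\PP_{\theta^j})/2}.
\]
By concavity of the square root, the average of $\PP_\theta(E_{\theta,j})$ over $\theta$ and $j$ is at least
$1/4$. The average risk over $\theta$ is therefore at least $\frac1{12}\min\{g^2/\beta,g\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $c=c_1^2/32$. Part (a) is Lemma~\ref{lem:lower} with $m=1$ and $n=5N$, since $c\le c_1/5$. For (b),
take $m=\lfloor(K-1)/4\rfloor\ge K/8$ and $n=c_1^2H^3/(4\epsilon\max\{\epsilon,\beta\})$. The assumption on
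$\epsilon$ gives $n\ge H/16$, and the bound of Lemma~\ref{lem:lower} is at least $2\epsilon$. An algorithm
with risk at most $\epsilon$ on the whole family must thus make
$T>mn\ge cKH^3/(\epsilon\max\{\epsilon,\beta\})$ queries.
\end{proof}

\end{document}
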